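# Valid Predictions from Invalid Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned predictive state representation (PSR) is often invalid: its state vector can drift until the model assigns negative probabilities. We show how to predict accurately with such a model for an unlimited time. Let the model have size $n$ and observation set $O$, and let it satisfy the linear normalization constraints. Suppose that at every history some unknown state vector predicts the next $H$ steps, under the agent's policy, with $\ell_1$ error at most a constant less than 1. Suppose also that these vectors and the model's total $H$-step weight have magnitude at most $\Lambda$. We give a randomized predictor that takes polynomial time per step, always outputs probabilities, and has average Kullback–Leibler error $O((n\log(H\Lambda)+\log|O|)/H)$ over every window of at least $H$ steps. The system need not have finite rank, and the policy may be unknown. For $n\ge4$ and $\Lambda\ge(33H)^2$, we prove a lower bound of order $\min\{1,n\log\Lambda/H\}$ for all predictors. For systems without actions, we obtain error $O(\log(nH|O|)/H)$ with no bound on $\Lambda$. By contrast, projection onto the valid states is uncomputable in general, and it can incur constant error under arbitrarily small parameter errors.

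---

A predictive state representation (Littman, Sutton, & Singh 2001) tracks a partially observable system by multiplying a state vector by one matrix per time step. When the matrices are estimated from data, the resulting predictions need not be probabilities. Wolfe (2010) identified the constraints that valid parameters and states must satisfy, and reduced all but the non-negativity constraints to a finite set. He showed that the valid states form a convex set and suggested projecting a drifting state back onto it. His experiments ran learned models for 50,000 steps, with scaling or clipping standing in for that projection. Checking all the non-negativity constraints is undecidable (Wiewiora 2008), which has led some authors to change the model class (Zhao & Jaeger 2010). We address the question behind Wolfe's proposal: how accurately can an agent predict, in the long run, with the invalid model that it has?

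Earlier guarantees need more structure. Boyen & Koller (1998) and Even-Dar, Kakade, & Mansour (2007) analyze approximate tracking with valid models, using mixing or informative observations. Hsu, Kakade, & Zhang (2012) bound the long-run error of a spectral estimate of a hidden Markov model under rank and positivity conditions. Fanizza *et al.* (2023) treat general linear models, with bounds that grow with the length of the sequence. The closest correction method is that of Liu & Moitra (2024), who project in relative entropy after each step. Their setting is an exactly low-rank distribution on sequences of fixed length, estimated to inverse-polynomial accuracy with conditional queries. The closest rate is that of Sharan *et al.* (2018): an $n$-state hidden Markov model can be predicted from its last $H$ observations with average error $(\log n)/H$.

This work determines the best achievable long-run error for invalid models, in the parameter range given in the abstract, and attains it in polynomial time (Theorems 8 and 11). The accuracy required of the model is weak, since the zero vector already has error 1. We assume no mixing, observability, or lower bound on probabilities, and the magnitude $\Lambda$ enters only through its logarithm. The predictor never computes the set of valid states. It keeps a convex set of candidate states and charges each candidate for the negative predictions it makes along the observed trajectory. As a consequence, parameters with relative error $\epsilon$ give long-run error $O(\epsilon\log(1/\epsilon))$ for every fixed minimal PSR, under every policy (Theorem 9).

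## 1 Background

We consider finite sets $A$ of actions and $O$ of observations, with $|O|\ge2$. Histories and tests are sequences of action-observation pairs, and $\phi$ is the empty sequence. A *system* specifies a distribution $p(\cdot|ha)$ over the next observation. A *policy* specifies a distribution $\pi(\cdot|h)$ over the next action, for every sequence $h$. For a test $t$ executed from $h$, we write $p(t|h)$ for the product of its observation probabilities and $\pi(t|h)$ for the product of its action probabilities. A history is *possible* if it has positive probability.

Logarithms are natural, $z_+=\max(z,0)$, and $z_-=\max(-z,0)$. The letters $C$ and $c_0$ denote positive absolute constants.

**Models:** A *model* of size $n$ consists of $n\times n$ matrices $M_{ao}$ and a vector $m_\phi$ with

$$\forall a,\qquad \sum_o M_{ao}m_\phi=m_\phi. \tag{1}$$

For $t=a_1o_1\ldots a_ko_k$, let $M_t=M_{a_1o_1}\cdots M_{a_ko_k}$ and $m_t=M_tm_\phi$. Equation 1 is a form of Wolfe's simplified consistency constraint. It says nothing about signs. A vector $x$ is a *valid state* if $x^\top m_\phi=1$ and $x^\top m_t\ge0$ for all $t$. A model need not have any valid state.

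**Predictors:** At each step $\tau$, a *predictor* sees the history $h_{\tau-1}$ and the action $a_\tau$, and outputs a distribution $q_\tau$ on $O$. It may use random bits that are independent of the system and policy. Its *error* on a window $I$ of consecutive steps is

$$\mathcal E(I)=\sum_{\tau\in I}\mathbb E\,\mathrm{KL}\big(p(\cdot|h_{\tau-1}a_\tau)\,\|\,q_\tau\big)=\mathbb E\log\prod_{\tau\in I}\frac{p(o_\tau|h_{\tau-1}a_\tau)}{q_\tau(o_\tau)}.$$

**Fit:** Fix a system, a policy, a horizon $H\ge2$, and $0<\gamma\le1$. A model *fits at $h$ with advantage $\gamma$* if some vector $x_h$ satisfies

$$\sum_{|t|=H}\pi(t|h)\,\big|p(t|h)-x_h^\top m_t\big|\le1-\gamma. \tag{2}$$

It fits *with scale* $\Lambda\ge2$ if, in addition,

$$\|x_h\|_\infty\le\Lambda,\qquad \sum_{|t|=H}\pi(t|h)\,\|m_t\|_1\le\Lambda. \tag{3}$$

The vectors $x_h$ need not be valid, and they need not be related to one another by the state update. Our predictors receive the model and the numbers $H,\gamma,\Lambda$. They do not receive any $x_h$.

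**Parameter error:** Suppose the system is itself a valid PSR with *minimal* parameters, meaning that its reachable states and its vectors $m_t$ each span $\mathbb R^n$. Such parameters satisfy Equation 1. Define

$$\|x\|_*=\sup_{k,\pi}\sum_{|t|=k}\pi(t|\phi)\,|x^\top m_t|.$$

Every reachable state has $\|x\|_*=1$, so minimality makes this a finite norm. A related norm is used by Fanizza *et al.* (2023). A model $(\hat M,\hat m_\phi)$ of the same size is an *$\epsilon$-accurate estimate* if, for all $x$ and $a$,

$$\sum_o\|(\hat M_{ao}-M_{ao})^\top x\|_*\le\epsilon\|x\|_*,\qquad |x^\top(\hat m_\phi-m_\phi)|\le\epsilon\|x\|_*.$$

For a fixed system, this holds with $\epsilon$ proportional to the largest entrywise error.

Call a function $f$ on tests *additive* if $f(t)=\sum_o f(tao)$ for all $t$ and $a$. Both $p(\cdot|h)$ and $t\mapsto m_t$ are additive.

**Lemma 1.** *Let $f$ be additive, with values in a normed space. Let $\mathcal T$ be a set of tests of length at most $H$, none a prefix of another. Then*
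$$\sum_{t\in\mathcal T}\pi(t|h)\|f(t)\|\le\sum_{|t|=H}\pi(t|h)\|f(t)\|.$$

*Proof.* Additivity gives $f(t)=\sum_{|t'|=H-|t|}\pi(t'|ht)f(tt')$. Apply the triangle inequality, noting that distinct members of $\mathcal T$ have no extension in common. □

## 2 Projection onto the Valid States

Projection faces two obstacles. The first follows quickly from a known result: no algorithm distinguishes rational probabilistic automata that accept some word with probability above $2/3$ from those that accept every word with probability at most $1/3$ (Condon & Lipton 1989; Madani, Hanks, & Condon 2003).

**Theorem 2.** *No algorithm takes the rational parameters of a POMDP and a rational vector, and returns a point within $\ell_1$ distance $1/12$ of a nearest valid state.*

*Proof.* Add to a given automaton an absorbing accepting state and an absorbing rejecting state. Each letter is an action that emits 0. One further action, *stop*, emits 1 from accepting states and 0 from the others, and then moves to the absorbing rejecting state.

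Let $x$ put weight $1/2$ on the new accepting state, $3/2$ on the new rejecting state, and $-1$ on the initial state. Every prediction from $x$ equals 0, 1, or $1/2\pm\mathrm{acc}(w)$ for some word $w$, and each value $1/2-\mathrm{acc}(w)$ occurs. If all acceptance probabilities are at most $1/3$, then $x$ is valid. If one exceeds $2/3$, then some prediction is below $-1/6$. Since every $m_t$ has entries in $[0,1]$, the vector $x$ is then more than $1/6$ from every valid state. The algorithm would distinguish the two cases. □

The second obstacle remains even if the agent is given the valid states of the true system.

**Theorem 3.** *There is a valid PSR of size two with the following property. For every $0<\epsilon<1$, it has an $\epsilon$-accurate estimate for which updating the state and projecting onto the true valid states gives long-run average error at least $\frac14\log3$.*

*Proof.* Take one action, $m_\phi=(1,1)^\top$, initial state $(\frac12,\frac12)^\top$, and
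$$M_+=\mathrm{diag}(\tfrac34,\tfrac14),\qquad M_-=\mathrm{diag}(\tfrac14,\tfrac34).$$
This system picks one of two coins and tosses it forever. Its valid states are $(1-u,u)^\top$ for $0\le u\le1$, and $\|\cdot\|_*=\|\cdot\|_1$.

Put $\delta=\epsilon/2$ and $\hat M_o=M_o+\delta M_om_\phi(1,-1)$, keeping $m_\phi$. This estimate is $\epsilon$-accurate. Its update applies Bayes' rule to $u$ and then subtracts $\delta$. Projection replaces $u$ by $\max(u,0)$, so $u=0$ is absorbing.

After the first step, $u\le1-\delta$. Each observation $+$ divides the odds $u/(1-u)$ by at least 3. Hence a run of $k$ such observations, with $3^k\ge\delta^{-2}$, sends $u$ to 0. Such a run occurs almost surely under either coin. With probability $1/2$ the second coin is chosen, and the divergence per step then tends to $\frac12\log3$. □

## 3 Reduction to Short Runs

We first describe how the vector $x_h$ behaves on a random continuation of $h$. Let $t_k$ consist of the first $k$ steps after $h$, and let $a_{k+1}$ be the next action. Define

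$$P_k=p(t_k|h),\qquad v_k=m_{t_k},\qquad v_{k,o}=m_{t_ka_{k+1}o},\qquad g_k(x)=\sum_o(x^\top v_{k,o})_-.$$

The convex function $g_k$ measures the negative predictions that $x$ makes at step $k$. Additivity gives

$$\sum_o(x^\top v_{k,o})_+=x^\top v_k+g_k(x). \tag{4}$$

We also set
$$\rho=\frac{\gamma^2}{32H\Lambda},\qquad\beta=\frac{36}{\gamma^2}.$$

**Lemma 4.** *Suppose the model fits at a possible history $h$ with advantage $\gamma$.*

*(i) With probability at least $\gamma/2$, we have $x_h^\top v_k\ge\gamma P_k/2$ for all $k<H$.*

*(ii) Suppose the fit also has scale $\Lambda$. Then, with probability at least $\gamma/4$, every $x$ with $\|x-x_h\|_\infty\le\rho$ satisfies*

$$x^\top v_k\ge\frac\gamma4P_k\quad(k<H),\qquad\sum_{k<H}\frac{g_k(x)}{x^\top v_k}\le\beta. \tag{5}$$

*Proof.* Let $f(t)=p(t|h)-x_h^\top m_t$. At a test where the inequality in (i) first fails, $|f(t)|\ge(1-\gamma/2)p(t|h)$. By Lemma 1 and Equation 2, these tests have total probability at most $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. This proves (i).

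For (ii), let
$$X=\sum_{k<H}\frac{g_k(x_h)}{P_k}\,\mathbf 1[x_h^\top v_j>0\text{ for all }j\le k],\qquad Y=\sum_{k<H}\sum_o\frac{\|v_{k,o}\|_1}{P_k}.$$
Taking expectations cancels the denominators. Thus $\mathbb EX$ is at most the sum of $\pi(t|h)|x_h^\top m_t|$ over tests of length at most $H$ on which $x_h^\top m_t$ is negative, while being positive on all proper prefixes. None of these tests is a prefix of another, and each has $|x_h^\top m_t|\le|f(t)|$. Lemma 1 gives $\mathbb EX\le1$. Applying the lemma to $m_t$ at each length gives $\mathbb EY\le H\Lambda$.

By Markov's inequality, with probability at least $\gamma/2-\gamma/8-\gamma/8$, the event in (i) holds together with $X\le8/\gamma$ and $\rho Y\le\gamma/4$. On this event, $\|v_k\|_1\le YP_k$ gives the first part of Equation 5. Moreover,
$$\sum_{k<H}\frac{g_k(x)}{P_k}\le X+\rho Y\le\frac9\gamma,$$
and dividing by $\gamma/4$ gives the second part. □

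A *local predictor* runs for $H$ steps and sees only what has happened since it started. Write $q(t_k)$ for the product of the probabilities it assigns to its first $k$ observations. For $R\ge0$, we call it *$(R,\theta)$-good at $h$* if, when it is started at $h$, with probability at least $\theta$,

$$q(t_k)\ge e^{-R}P_k\qquad\text{for all }k<H. \tag{6}$$

The next lemma combines local predictors using the fixed-share update of Herbster & Warmuth (1998). From now on, let $J=\log(32H^3|O|)$.

**Lemma 5.** *Suppose a local predictor is $(R,\theta)$-good at every history in a set $\mathcal G$. Then a predictor that runs $H$ copies of it satisfies, on every window $I$ of $T$ steps,*
$$\mathcal E(I)\le\frac{\lceil T/H\rceil}{\theta}(R+J)+JF(I),$$
*where $F(I)$ is the expected number of steps of $I$ that begin at a history outside $\mathcal G$.*

*Proof.* Start all copies at time zero. Restart copy $i$, with fresh random bits, whenever the length of the history is congruent to $i$ modulo $H$. Replace its prediction $q_i$ by
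$$\tilde q_i=(1-1/H)q_i+\frac1{H|O|}.$$
Predict with $\bar q=\sum_iw_i\tilde q_i$, where $w$ is initially uniform. After observing $o$, choose a probability vector $w'$ with
$$w_i'\ge\Big(1-\frac1H\Big)\frac{w_i\tilde q_i(o)}{\bar q(o)}+\frac1{2H^2}.$$
To find one, round the right sides up to multiples of $1/(2H^2)$ and give any remaining mass to one copy. Every weight stays in $[1/(2H^2),1]$, and $(1-1/H)^H\ge1/4$. So over any stretch of at most $H$ steps,

$$\prod\bar q(o_\tau)\ge\frac1{8H^2}\prod\tilde q_i(o_\tau)\qquad\text{for every }i. \tag{7}$$

For the analysis, divide time into consecutive segments, beginning at the start of $I$. A segment that starts outside $\mathcal G$ has length one. A segment that starts in $\mathcal G$ follows the copy just restarted. Its length is the first $k$ at which Equation 6 fails, or $H$ if there is no failure.

Consider the first $\ell\ge1$ steps of a segment. Apply Equation 6 to the first $\ell-1$ of them, and the bound $\tilde q_i\ge1/(H|O|)$ to the last. With Equation 7, this gives
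$$\prod\bar q(o_\tau)\ge\frac{e^{-R}P_{\ell-1}}{32H^3|O|}\ge e^{-R-J}P_\ell.$$
Each segment therefore contributes at most $R+J$ to the log ratio on $I$. A segment that starts outside $\mathcal G$ contributes at most $J$.

Given the past, a segment that starts in $\mathcal G$ has length $H$ with probability at least $\theta$. At most $\lceil T/H\rceil$ segments of length $H$ start in $I$. Hence the expected number of segments that start in $I$ at histories in $\mathcal G$ is at most $\lceil T/H\rceil/\theta$. □

## 4 Prediction under an Unknown Policy

One could build a local predictor by clipping and renormalizing the predictions of each state on a grid, and taking a Bayesian mixture. That takes time exponential in $n$. Mixtures over a convex set, such as the universal portfolio of Cover (1991), can be computed efficiently when their weights are log-concave (Kalai & Vempala 2002). However, renormalizing each state's predictions separately need not preserve log-concavity.

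We instead measure all negative predictions at a given step on one common scale. The resulting penalty is convex. We then show that the cost of renormalizing is paid for by a loss of volume, which is the measure of progress in cutting-plane methods (e.g., Bertsimas & Vempala (2004)).

### 4.1 The Predictor

The local predictor maintains a convex penalty $\psi_k\ge0$, starting from $\psi_0=0$. Its candidates for the state at its starting time are
$$K_k=\{x\in[-2\Lambda,2\Lambda]^n:\ \psi_k(x)\le1,\ \ x^\top v_j\ge0\text{ for all }j\le k\}.$$
On seeing action $a_{k+1}$, it does the following.

1. Compute $u_k=\max_{x\in K_k}x^\top v_k$. If $K_k$ is empty or $u_k\le\rho\|v_k\|_1$, give up and predict uniformly for the rest of the run.
2. Let $U_k$ be the power of two in $[u_k,2u_k)$, and set
$$\psi_{k+1}=\psi_k+\frac{g_k}{2\beta U_k}.$$
3. Assign to each $o$ a probability proportional to
$$W_{k,o}=\int_{K_k}(x^\top v_{k,o})_+\,(1-\psi_{k+1}(x))_+^n\,dx.$$
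If all these integrals vanish, predict uniformly.

The analysis uses two further integrals:
$$V_k=\int_{K_k}(1-\psi_k)^n\,dx,\qquad W_k=\int_{K_k}x^\top v_k\,(1-\psi_k)^n\,dx.$$
The sequence $V_k$ is nonincreasing, and $W_{k+1}=W_{k,o}$ for the observed $o$.

**Lemma 6.** *If the predictor has not given up and $V_{k+1}>0$, then*
$$\sum_oW_{k,o}\le W_k\,(V_k/V_{k+1})^{12\beta}.$$

*Proof.* We first compare $U_k$ with the weighted mean $W_k/V_k$. The set
$$\Big\{(x,z):x\in K_k,\ z\in\mathbb R^n_{\ge0},\ \sum_iz_i\le1-\psi_k(x)\Big\}$$
is a convex body in $\mathbb R^{2n}$. Its fiber over $x$ has volume $(1-\psi_k(x))^n/n!$, so the mean of $x^\top v_k$ over the body is $W_k/V_k$. The Minkowski–Radon inequality states that the maximum of a nonnegative affine function on a convex body in $\mathbb R^d$ is at most $d+1$ times its mean (Bonnesen & Fenchel 1934). Therefore

$$U_k\le2(2n+1)\frac{W_k}{V_k}\le6n\frac{W_k}{V_k}. \tag{8}$$

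On $K_k$, write $b=g_k/(2\beta U_k)$, $\omega=(1-\psi_k)^n$, and $\omega'=(1-\psi_k-b)_+^n$. Since $0\le\psi_k\le1$ and $b\ge0$,
$$1-\psi_k-b\le(1-\psi_k)(1-b)\le(1-\psi_k)e^{-b}.$$
Hence $\omega'\le\omega e^{-nb}$, and so $nb\,\omega'\le(e^{nb}-1)\omega'\le\omega-\omega'$. Integrate this inequality, and use $\int_{K_k}\omega'\ge V_{k+1}$ and Equation 8:
$$\int_{K_k}g_k\,\omega'\le\frac{2\beta U_k}{n}(V_k-V_{k+1})\le12\beta W_k\Big(1-\frac{V_{k+1}}{V_k}\Big).$$
Equation 4 now gives
$$\sum_oW_{k,o}=\int_{K_k}(x^\top v_k+g_k)\,\omega'\le W_k\Big[1+12\beta\Big(1-\frac{V_{k+1}}{V_k}\Big)\Big].$$
Finally, $1+12\beta(1-r)\le e^{12\beta(1-r)}\le r^{-12\beta}$ for $0<r\le1$. □

**Lemma 7.** *At every possible history where the model fits with advantage $\gamma$ and scale $\Lambda$, this local predictor is $(R,\gamma/4)$-good, with*
$$R=(12\beta+1)\,n\log\frac{4\Lambda}{\rho}+\log\frac{8\Lambda^2}{\gamma}.$$

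*Proof.* Assume the event of Lemma 4(ii), and let $Q$ be the cube of radius $\rho$ about $x_h$. We claim that $Q\subseteq K_k$ and $\psi_k\le1/2$ on $Q$, for all $k<H$.

This holds for $k=0$. Suppose it holds for all $j<k$. Then $u_j\ge x_h^\top v_j+\rho\|v_j\|_1>\rho\|v_j\|_1$, so the predictor has not given up. Also $U_j\ge x^\top v_j$ for every $x\in Q$. Equation 5 then gives $\psi_k(x)\le1/2$ and $x^\top v_k>0$ on $Q$, which proves the claim.

Integrating over $Q$ yields
$$V_k\ge\rho^n,\qquad W_k\ge\frac\gamma4P_k\,\rho^n.$$
Lemma 1 gives $\|m_\phi\|_1\le\Lambda$, so $V_0\le(4\Lambda)^n$ and $W_0\le2\Lambda^2(4\Lambda)^n$. The bounds of Lemma 6 telescope:
$$q(t_k)\ge\frac{W_k}{W_0}\Big(\frac{V_k}{V_0}\Big)^{12\beta}\ge P_k\,\frac{\gamma}{8\Lambda^2}\Big(\frac\rho{4\Lambda}\Big)^{(12\beta+1)n}.\qquad\square$$

We can now prove the main result. Statements about running time refer to rational inputs.

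**Theorem 8.** *There is a randomized predictor that, given a model of size $n$ and numbers $H,\gamma,\Lambda$, satisfies the following for every system, policy, and window $I$ of $T$ steps:*
$$\mathcal E(I)\le C\Big\lceil\frac TH\Big\rceil\Big(\frac n{\gamma^3}\log\frac{H\Lambda}\gamma+\frac{\log|O|}\gamma\Big)+JF(I).$$
*Here $F(I)$ is the expected number of steps of $I$ that begin at a history where the model does not fit with advantage $\gamma$ and scale $\Lambda$. The time per step is polynomial in $H$ and the bit length of the input, and does not grow with the elapsed time.*

*Proof.* Run the local predictor with each $W_{k,o}$ estimated within a factor $e^{\pm1/H}$, with failure probability at most $\gamma/(8H|O|)$. This takes polynomial time (Lemma 13, in the Appendix). The estimates do not affect $K_k$ or $\psi_k$. With probability at least $1-\gamma/8$, all estimates in a run succeed, and then $q(t_k)$ decreases by at most a factor $e^2$. By Lemma 7, the local predictor is $(R+2,\gamma/8)$-good wherever the model fits. Apply Lemma 5. □

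### 4.2 Errors in the Parameters

Theorem 8 applies to the situation in which projection failed.

**Theorem 9.** *Let the system be a valid PSR with minimal parameters of size $n$, and let $\kappa\ge1$ satisfy $\kappa^{-1}\|x\|_\infty\le\|x\|_*\le\kappa\|x\|_\infty$ for all $x$. Given $\kappa$, $0<\epsilon\le1/9$, and any $\epsilon$-accurate estimate, the predictor of Theorem 8 achieves*
$$\mathcal E(I)\le C(1+\epsilon T)\Big(n\log\frac{n\kappa}\epsilon+\log|O|\Big)$$
*under every policy, on every window $I$ of $T$ steps.*

*Proof.* By Lemma 1, the sums that define $\|\cdot\|_*$ are nondecreasing in the test length. A policy may take action $a$ and then follow a different policy after each observation. Together, these facts give
$$\sum_o\|M_{ao}^\top x\|_*\le\|x\|_*.$$

Fix $x$, a policy, and a history $h$. Let $N_k$ and $\Delta_k$ be the sums of $\|\hat M_t^\top x\|_*$ and of $\|(\hat M_t-M_t)^\top x\|_*$ over tests of length $k$, weighted by $\pi(t|h)$. Then $N_{k+1}\le(1+\epsilon)N_k$. The identity
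$$\hat M_{tao}-M_{tao}=(\hat M_t-M_t)M_{ao}+\hat M_t(\hat M_{ao}-M_{ao})$$
gives $\Delta_{k+1}\le\Delta_k+\epsilon N_k$. With $H=\lfloor1/(3\epsilon)\rfloor-1$, we obtain
$$\sum_{|t|=H}\pi(t|h)\,|x^\top(\hat m_t-m_t)|\le\Delta_H+\epsilon N_H\le\big((1+\epsilon)^{H+1}-1\big)\|x\|_*\le\tfrac12\|x\|_*.$$

Taking $x$ to be the true state at $h$ shows that the estimate fits with advantage $1/2$. Taking $x$ to be each coordinate vector shows that the fit has scale $2n\kappa$. Since $H\ge\max\{2,1/(9\epsilon)\}$, Theorem 8 gives the result, with $F(I)=0$. □

## 5 Systems without Actions

With only one action, a predictor can look ahead as well as back. This removes the dependence on $\Lambda$ and makes the dependence on $n$ logarithmic.

We use the following row-sampling theorem (Dasgupta *et al.* 2009). Given a matrix $B$ with $n$ columns, one can select and rescale $\mathrm{poly}(n,1/\xi,\log(1/\delta))$ of its rows in polynomial time. With probability at least $1-\delta$, the resulting matrix $B'$ satisfies $(1-\xi)\|Bx\|_1\le\|B'x\|_1\le(1+\xi)\|Bx\|_1$ for all $x$.

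We apply this once per step of lookahead. Feng, Liu, & Liu (2024) use a different stepwise sparsification to approximate total variation distances. Our goal is one distribution that dominates all candidates, as in Shtarkov (1987).

**Theorem 10.** *For systems with one action, there is a randomized predictor that, given a model of size $n$ and a horizon $H$, satisfies*
$$\mathcal E(I)\le\frac C\gamma\Big\lceil\frac TH\Big\rceil\log\frac{nH|O|}\gamma+JF(I)$$
*on every window $I$ of $T$ steps. Here $F(I)$ is the expected number of steps that begin at a history where the model does not fit with advantage $\gamma$. No bound on the scale is needed. The time per step is polynomial in $H$ and the bit length of the model.*

*Proof.* Let $B_0=m_\phi^\top$. Obtain $B_{k+1}$ by stacking the matrices $B_kM_o^\top$ and sampling rows, with $\xi=1/H$ and $\delta=1/(2H)$. All $H$ samplings succeed with probability at least $1/2$, and we assume they do. Writing $D_k(x)=\sum_{|t|=k}|x^\top m_t|$, we then have
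$$\tfrac14D_k(x)\le\|B_kx\|_1\le3D_k(x)\qquad(k\le H).$$

The matrix $B_H$ has $s=\mathrm{poly}(n,H)$ rows. Choose $x_1,\ldots,x_r$ so that the vectors $B_Hx_i$ form an orthogonal basis of its range, with lengths in $[1,2]$. Define
$$G(t)=\sum_i\|B_{H-|t|}M_t^\top x_i\|_1.$$
After $t$, the local predictor assigns to $o$ a probability proportional to $G(to)$, or predicts uniformly if these all vanish. By construction, $(1-1/H)\sum_oG(to)\le G(t)$ and $G(\phi)\le2n\sqrt s$. Therefore $q(t)\ge G(t)/(8n\sqrt s)$.

Suppose the model fits at $h$, so that $D_H(x_h)\le2$. Write $x_h=x_0+\sum_ic_ix_i$ with $B_Hx_0=0$. Orthogonality gives $|c_i|\le\|B_Hx_h\|_2\le6$. Since $D_H(x_0)=0$, additivity gives $x_0^\top m_t=0$ whenever $|t|\le H$. Thus
$$|x_h^\top m_t|\le6\sum_i|x_i^\top m_t|\le6\sum_iD_{H-|t|}(M_t^\top x_i)\le24\,G(t).$$
The sampling is independent of the observations. By Lemma 4(i), the local predictor is therefore $(\log(384n\sqrt s/\gamma),\gamma/4)$-good at $h$. Apply Lemma 5. □

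The theorem also covers actions drawn independently from a known distribution $\pi$. Treat $ao$ as an observation with matrix $\pi(a)M_{ao}$, and condition each prediction on $a$. By the chain rule for relative entropy, the bound holds with $|A||O|$ in place of $|O|$.

## 6 Lower Bounds

When the policy is unknown, the factor $n\log\Lambda$ is necessary. This is so even for an exact fit and a predictor with unlimited running time.

**Theorem 11.** *Let $n\ge4$, $H\ge2$, and $\Lambda\ge(33H)^2$. There is a model of size $n$, with eleven actions and two observations, that has the following property. For every predictor and every $T$, there are a system and a policy for which the model fits at every possible history with advantage 1 and scale $\Lambda$, while the error on the first $T$ steps is at least*
$$c_0\,T\min\Big\{1,\frac{n\log\Lambda}H\Big\}.$$

*Proof.* The state will store about $\log\Lambda$ unknown signs in each coordinate. Set
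$$d=n-2,\qquad L=\Big\lfloor\log_4\frac\Lambda{33H}\Big\rfloor,\qquad\ell=\max\Big\{2,\Big\lceil\frac H{(d-1)L}\Big\rceil\Big\}.$$
The assumption on $\Lambda$ gives $L\ge\frac14\log_4\Lambda$.

*The model.* States are written $(\mu,\sigma,\zeta_1,\ldots,\zeta_d)$, and $m_\phi$ selects $\mu$. The observations are $\pm1$. For $b=\pm1$ and $c\in\{1,\frac12,\frac14\}$, the actions apply these linear maps.

- *Probe*, with observation $o$, replaces $\mu$ by $\mu/2+o\zeta_1$.
- *Shift*$(b,c)$ replaces $\zeta_1$ by $4(\zeta_1-b\sigma)$, and then multiplies all coordinates except $\mu$ by $c$.
- *Next*$(c)$ replaces $(\zeta_1,\ldots,\zeta_d)$ by $(\zeta_2,\ldots,\zeta_d,0)$, and then multiplies all coordinates except $\mu$ by $c$.
- *Wait* changes nothing.

For actions other than *Probe*, the listed map belongs to observation $+1$, and observation $-1$ has the zero matrix. Equation 1 holds.

*The system and policy.* Divide time into rounds of $\ell$ steps, and rounds into groups of $L$. Fix signs $b_1,b_2,\ldots$. Let $z_j=b_j$ if round $j$ ends a group, and $z_j=b_j+z_{j+1}/4$ otherwise. Then $|z_j-b_j|\le1/3$.

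Round $j$ begins with *Probe*, whose observation we call $o_j$. Starting from $\nu_1=1$ and $\alpha_1=0$, let $\sigma_j$ be the power of two in $(\nu_j/16,\nu_j/8]$, and set
$$r_j=\frac{\alpha_j}2+o_j\sigma_j,\qquad\nu_{j+1}=\frac{\nu_j}2+r_jb_j.$$
Set $\alpha_{j+1}=0$ if round $j$ ends a group, and $\alpha_{j+1}=r_j/4$ otherwise.

If $|\alpha_j|\le\nu_j/4$, then $|r_j|\le\nu_j/4$. This gives $\nu_{j+1}\in[\nu_j/4,3\nu_j/4]$ and $|\alpha_{j+1}|\le\nu_{j+1}/4$, so these bounds hold in every round. The numbers $\mu_j=\nu_j+\alpha_jz_j$ therefore satisfy

$$\tfrac23\nu_j\le\mu_j\le\tfrac43\nu_j,\qquad\mu_{j+1}=\mu_j/2+o_j\sigma_jz_j. \tag{9}$$

The system emits $o_j$ with probability $1/2+o_j\sigma_jz_j/\mu_j$, which lies in $[1/4,3/4]$. After the other actions it emits $+1$. Thus $\mu_j$ is the probability of all observations before round $j$.

After the probe, let $c=\sigma_{j+1}/\sigma_j\in\{1,\frac12,\frac14\}$. The policy takes *Next*$(c)$ at the end of a group and *Shift*$(b_j,c)$ otherwise. It then waits for $\ell-2$ steps. Elsewhere the system and policy are arbitrary.

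*The fit.* At the start of round $j$, consider the vector
$$(\mu_j,\ \sigma_j,\ \sigma_jz_j,\ \sigma_jz_{j_2},\ldots,\sigma_jz_{j_d}),$$
where $j_2,\ldots,j_d$ are the first rounds of the next $d-1$ groups. For a history $h$ within round $j$, advance this vector to $h$ and divide by its first coordinate to obtain $x_h$. Any $H$ consecutive steps meet at most $d$ groups. By Equation 9, $x_h$ predicts those steps exactly. At all times $3/64\le\sigma/\mu\le3/4$, so $\|x_h\|_\infty\le1$.

Along a possible test $t$ from $h$, the same bounds on $\sigma/\mu$ show that the product of the factors $c$ is at most $16p(t|h)$. Now run $t$ from an arbitrary vector in $[-1,1]^n$. Each register is shifted at most $L-1$ times, so $|\zeta_1|\le16\cdot4^Lp(t|h)$ afterwards. At a probe $a$, it follows that
$$\sum_o\|m_{tao}\|_1\le\|m_t\|_1+32\cdot4^Lp(t|h).$$
At the other actions, this sum equals $\|m_t\|_1$. Hence the sum in Equation 3 is at most $1+32H4^L\le\Lambda$.

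*The error.* Draw the signs independently and uniformly. Condition on the history before round $j$ and on $b_1,\ldots,b_{j-1}$. The earlier actions, as well as $\nu_j$ and $\alpha_j$, depend only on those signs and the earlier observations. The likelihood of the remaining signs is $\mu_j$, which varies by at most a factor of two by Equation 9. So each value of $b_j$ has conditional probability at least $1/3$.

The bias $\sigma_jz_j/\mu_j$ has sign $b_j$ and magnitude at least $1/32$. Any prediction is therefore off by at least $1/32$ with probability at least $1/3$. By Pinsker's inequality, each probe contributes at least $1/1536$ to the expected error. There are at least $T/\ell$ probes, so some choice of signs gives error at least $T/(1536\ell)$. Substituting the value of $\ell$ completes the proof. □

Uniform prediction has error at most $\log2$ per step when there are two observations. Consequently, for two observations, fixed $\gamma$, $T\ge H$, and the range in Theorem 11, the best worst-case error per step for a model that fits at every possible history is
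$$\Theta\big(\min\{1,\ n\log\Lambda/H\}\big).$$

The next result shows that Theorem 10 is also optimal up to a constant, for fixed $\gamma\le1/2$ and $n$ at most polynomial in $H|O|$.

**Theorem 12.** *Let $T$ be a multiple of $H$. There is a one-action model of size one such that, for every predictor, some system is fitted at every possible history with advantage $1/2$ and causes error at least $\frac T{8H}\log(H(|O|-1))$ on the first $T$ steps.*

*Proof.* The model always predicts one symbol, called 0. In each block of $H$ steps, select a position and a nonzero symbol. At that position the system emits that symbol with probability $1/8$, and it emits 0 in all other cases. Any $H$ consecutive steps contain at most two selected positions, so the left side of Equation 2 is at most $1/2$.

Make the selections independently and uniformly. The average error on a block is at least the mutual information between its selection and its observations. The observations reveal the selection with probability $1/8$ and otherwise reveal nothing. The mutual information is therefore $\frac18\log(H(|O|-1))$. Sum over the blocks, and fix selections whose error is at least the average. □

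## 7 Summary and Future Work

An invalid PSR that fits a system weakly over $H$ steps, with scale $\Lambda$, supports valid prediction for an unlimited time. Under an unknown policy, the error per step is of order $(n\log(H\Lambda)+\log|O|)/H$. Without actions, it is of order $\log(nH|O|)/H$ at any scale. Both rates are attained in polynomial time, and both are optimal in the ranges stated in Section 6. Neither predictor needs the set of valid states, onto which projection is uncomputable in general and can fail even when it is available.

The results have several limits. They take the model as given, and they bound error averaged over windows rather than at each step. The predictors are not themselves linear PSRs. We have not optimized the dependence on $\gamma$, and Theorem 11 does not show that the factor $n$ is needed under the stronger hypothesis of Theorem 9. Finally, volume computation is slow in practice, so it would be useful to match Theorem 8 with an update that stores only a vector and a matrix for each local predictor.

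## Appendix

This appendix proves the running-time claim used in Theorem 8. We rely on two standard results.

- For a rational polytope with a separation oracle and a bound on the bit length of each defining inequality, one can test emptiness and maximize linear functions in polynomial time. One can also decide whether it has an interior, and find an inscribed ball if it does (Grötschel, Lovász, & Schrijver 1988).
- For a convex body with a membership oracle and given inner and outer balls, one can estimate the volume to relative error $\xi$ with failure probability $\delta$. The time is polynomial in the input size, $1/\xi$, and $\log(1/\delta)$ (Dyer, Frieze, & Kannan 1991).

**Lemma 13.** *For $k<H$, steps 1 and 2 of the local predictor can be carried out exactly, and each $W_{k,o}$ can be estimated to relative error $\xi$ with failure probability $\delta$. The time is polynomial in $H$, the input length, $1/\xi$, and $\log(1/\delta)$.*

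*Proof.* Each $v_k$ and $v_{k,o}$ is obtained from at most $H$ input matrices, so it has polynomial bit length. Unless the predictor has given up, $v_k\ne0$ and $U_k$ is a power of two between $\rho\|v_k\|_1$ and $4\Lambda\|v_k\|_1$. Thus $U_k$ also has polynomial bit length.

The penalty $\psi_k$ is a sum of at most $H|O|$ negative parts of linear functions. It is therefore a maximum of linear functions of polynomial bit length. At any point, the maximizing function is found by inspecting signs. This gives a separation oracle for $K_k$, which suffices for steps 1 and 2.

Finally, $W_{k,o}$ equals $n!$ times the volume of the polytope
$$\Big\{(x,z,y):\ x\in K_k,\ \ z\in\mathbb R^n_{\ge0},\ \ \sum_iz_i\le1-\psi_{k+1}(x),\ \ 0\le y\le x^\top v_{k,o}\Big\}$$
in $\mathbb R^{2n+1}$. This polytope has a separation oracle of the same kind and an explicit outer ball. If it has no interior, return zero. Otherwise, find an inner ball and estimate the volume. □
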